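# A sharp gain threshold for measurement-based routing with projected perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the routing algorithm of Güven, La, Shayman and Bhattacharjee, each source perturbs its path rates, projects the perturbed rates onto its feasible set, and estimates a gradient from two noisy cost measurements. We ask which step sizes $a_k$ and perturbation sizes $c_k$ make this algorithm optimal. We assume smooth convex link costs, symmetric $\pm1$ perturbations, common gains that satisfy the usual summability conditions and a mild regularity condition, and noise of bounded variance that does not die out. We prove that the algorithm converges almost surely to the optimal set, for all such networks and noise, if and only if $\limsup_k a_k\log k/c_k^3=\infty$. The customary gains fail this test, and with them a source can ignore an idle path forever. For one source with three paths and bounded noise of constant variance, we also find the exact critical constant in a family of gains at the threshold scale.

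*Keywords:* Load balancing; Simultaneous perturbation stochastic approximation; Projection; Simulated annealing

## 1. Introduction

Balancing traffic over several paths requires marginal costs, whereas a network can usually measure only the costs themselves. Güven, La, Shayman and Bhattacharjee [1] addressed this with simultaneous perturbation stochastic approximation (SPSA) [2]. All sources perturb all their rates at once, and each observes only the total cost of the links on its own paths.

A perturbed rate vector need not meet the demand or the lower bounds on the rates. In [1] it is therefore projected onto the feasible set before the measurement. We call the projected vector the *probe*. When all paths carry substantial traffic, the projection only subtracts the mean of the perturbation. When a path is nearly empty, the projection also clips, and the gradient estimate acquires a bias that does not shrink with the perturbation size $c_k$. This is the normal initial state, since traffic starts on the default paths.

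The bias is confined to a layer of width $O(c_k)$ along the boundary, and $c_k\to0$. Does the layer affect the limit? We show that the answer is determined by

$$\Gamma=\limsup_{k\to\infty}\frac{a_k\log k}{c_k^3},\tag{1}$$

where $a_k$ is the step size. For smooth convex costs, $\pm1$ perturbations and regular common gains (Assumptions A1–A5 below), our results are as follows.

- The cost always converges, and every limit routing is optimal among the routings restricted to the paths it uses.
- If $\Gamma=\infty$ and the noise does not die out, the algorithm converges to the optimal set on every network, with any number of sources.
- If $\Gamma<\infty$, it fails with positive probability on a network of three parallel links, by an arbitrarily large cost ratio.
- For one source with three paths, bounded noise of constant variance and a family of gains with $0<\Gamma<\infty$, we compute the value of $\Gamma$ at which the default routing ceases to be a possible limit.

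For admissible gains of orders $k^{-\alpha}$ and $k^{-\gamma}$, the criterion reads $\alpha\le3\gamma$. The exponents $(0.602,0.101)$ used in [1] violate it, as does the other standard choice $(1,1/6)$ [3]. Proposition 1 of [1] therefore needs an additional hypothesis when probes are projected as its Section 3.1 describes.

Informally, the bias builds a barrier of height proportional to $c_k$, and the measurement noise acts as a temperature proportional to $a_k/c_k^2$. The algorithm thus performs simulated annealing inside the layer, although the problem is convex.

Section 2 gives the model and reviews earlier work. Section 3 states the results, Section 4 discusses implementation, and Section 5 gives examples. Section 6 concludes. The proofs are in the appendices.

## 2. The optimization problem

### 2.1. The routing model

There are $S$ source–destination (SD) pairs. Pair $s$ has $N_s\ge2$ paths. In [1] every path must carry a small minimum rate. We subtract this floor from all rates, so that the feasible sets become

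$$\Theta_s=\Big\{x_s\in\mathbb R^{N_s}: x_{sp}\ge0,\ \sum_p x_{sp}=r_s\Big\},\qquad \Theta=\prod_s\Theta_s,$$

with $r_s>0$. A path is *used* if $x_{sp}>0$. The flow $x^l$ on link $l$ is the sum of the rates of the paths through it. The goal is to minimize $C(x)=\sum_l C_l(x^l)$ over $\Theta$. We write $X^*$ for the set of minimizers and $g_{sp}=\partial C/\partial x_{sp}$.

Pair $s$ measures only $\Lambda_s(x)$, the sum of the costs of the links that lie on at least one of its paths. Note that $\partial\Lambda_s/\partial x_{sp}=g_{sp}$.

Call a routing *balanced* if, within each pair, all used paths have the same marginal cost $g_{sp}$. By convexity, a balanced routing minimizes $C$ among the routings that use no other paths. Hence $C$ takes finitely many values on the set $\mathcal E$ of balanced routings.

### 2.2. Stochastic approximation under constraints

The usual way to keep measurements feasible is to leave room for them. Sadegh [4] moves the center of the perturbation inward. Flaxman, Kalai and McMahan [5] shrink the feasible set. Tang, Ren and Li [6] do the same in a multi-agent setting that includes routing, and obtain complexity bounds. Zrnic and Mazumdar [7] mix the iterate with a Dirichlet vector. These schemes are designed to have a small bias everywhere, so their analyses do not cover the algorithm of [1].

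Jia, Lapucci and Mansueto [8] prove stationarity results for a pattern search with projected trial points, assuming exact function values and a smooth boundary. In direct search it has long been known that the trial directions must be adapted to the corners of a polyhedron [9]. We know of no published characterization of the gains for which projected SPSA probes lead to the optimum.

Logarithmic cooling thresholds are classical for nonconvex problems; see Hajek [10], Gelfand and Mitter [11], and, for SPSA, Maryak and Chin [12]. In those works the barriers belong to the objective, while here the estimator creates them. Our proofs adapt the limit-path method [13,14], oscillation bounds for reflected paths [15], and the exponential supermartingales and changes of measure used in exit problems [16].

## 3. Optimality of routing using SPSA

### 3.1. Decreasing step size

Let $\Pi_s$ be the Euclidean projection onto $\Theta_s$, and let $\nu_s=N_s/(N_s-1)$. At iteration $k$, pair $s$ draws a sign vector $\Delta_s(k)$ and forms the probe

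$$x_s^+(k)=\Pi_s[x_s(k)+c_k\Delta_s(k)].\tag{2}$$

As in [1], a draw that gives $x_s^+(k)=x_s(k)$ is rejected and repeated. The pair then computes

$$\hat g_s(k)=\nu_s\,\frac{\Lambda_s(x^+(k))-\Lambda_s(x(k))+\xi_s(k)}{c_k}\,\Delta_s(k),\tag{3}$$

$$x_s(k+1)=\Pi_s[x_s(k)-a_k\hat g_s(k)].\tag{4}$$

Here $\xi_s(k)$ is the difference of the two measurement errors. These are Eqs. (8) and (9) of [1], with the projection described in the text that follows them.

Let $\mathcal F_k$ be the history before iteration $k$. We use the following assumptions.

**A1.** Each $C_l$ is convex and continuously differentiable.

**A2.** Given $\mathcal F_k$, the pairs draw independently, and $\Delta_s(k)$ is uniform on the vectors of $\{-1,1\}^{N_s}$ that are not rejected.

**A3.** $\mathbf E[\xi_s(k)\mid\mathcal F_k,\Delta(k)]=0$ and $\mathbf E[\xi_s(k)^2\mid\mathcal F_k,\Delta(k)]\le\sigma^2$ for some $\sigma>0$.

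**A4.** The positive sequences $a_k,c_k$ are nonincreasing and tend to zero, with $\sum a_k=\infty$ and $\sum a_k^2/c_k^2<\infty$.

**A5.** $c_k=O(k^{-\gamma})$ for some $\gamma\in(0,1/2)$, and both $a_k/a_{k+1}$ and $c_k/c_{k+1}$ are $1+O(a_k)$.

**A6.** $\mathbf E[\,|\xi_s(k)|\mid\mathcal F_k,\Delta(k)]\ge\sigma_0$ for some $\sigma_0>0$.

Assumptions A4 and A5 hold for the power gains

$$a_k=\frac{a}{(k+k_0)^{\alpha}},\qquad c_k=\frac{c}{(k+1)^{\gamma}},\qquad \gamma>0,\quad \gamma+\tfrac12<\alpha\le1.\tag{5}$$

**Proposition 1.** *Under A1–A4, with probability 1, $C(x(k))$ converges and every limit point of $x(k)$ is balanced.*

**Proof.** See Appendix I. □

**Proposition 2.** *Under A1–A6, if $\Gamma=\infty$, then $x(k)$ converges to $X^*$ with probability 1 from every initial routing.*

**Proof.** See Appendix II. □

For the converse, let $x^0$ be the *default routing*, in which every pair uses only its path 1. For $q\ge2$ put $D_{sq}=g_{sq}(x^0)-g_{s1}(x^0)$. Let $\bar D_{sq}$ be the average of $D_{sp}$ over $p\notin\{1,q\}$, or zero if $N_s=2$. We call $x^0$ *sticky* if

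$$D_{sq}+\omega_{N_s}\bar D_{sq}>0\quad\text{for all }s\text{ and }q\ge2,\qquad \omega_N=\frac{N(N-1)}{2N-4+2^{2-N}}-2.\tag{6}$$

Here $\omega_2=0$, $\omega_3=2/5$, and $\omega_N\ge N/2-2$. Optimality of $x^0$ requires all $D_{sq}\ge0$. With three or more paths, expensive alternatives can therefore make a non-optimal routing sticky.

**Proposition 3.** *Assume A1–A5, uniformly bounded noise, and that $x^0$ is sticky. There is $H>0$, depending only on the numbers $D_{sq}$, with the following property. If $\sigma^2\Gamma<H$, then there are constants $\delta_n\to0$ such that*

$$\mathbf P\big(x(k)\to x^0\mid\mathcal F_n\big)\ge1-\delta_n\quad\text{on }\{x(n)=x^0\}.\tag{7}$$

*In particular, when $\Gamma=0$ this holds at every noise level.*

**Proof.** See Appendix III. □

**Corollary 1.** *Fix gains satisfying A4 and A5. The algorithm converges to $X^*$ with probability 1, for all initial routings and all networks and noise satisfying A1–A3 and A6, if and only if $\Gamma=\infty$. For the gains (5), the condition is $\alpha\le3\gamma$.*

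**Proof.** Sufficiency is Proposition 2. Suppose that $\Gamma<\infty$. Take one pair with three parallel links, whose costs are linear with slopes $1,\varepsilon,4$, where $0<\varepsilon<1$. Then $x^0$ is sticky, and its cost is $1/\varepsilon$ times the optimum. Let the noise consist of independent fair signs multiplied by a constant $\sigma>0$ with $\sigma^2\Gamma<H$.

At $x^0$, the draw $(-1,-1,1)$ with positive noise makes $\hat g$ a positive multiple of $(-1,-1,1)$, and (4) returns $x^0$. Starting from $x^0$, the event $x(n)=x^0$ thus has positive probability for every $n$. By (7), so does convergence to $x^0$. □

### 3.2. Critical step size

Consider one pair with three paths, and suppose that $x^0$ is sticky but not optimal. After relabeling, this means $D_2<0$ and $5D_2+2D_3>0$. Define

$$\beta(w)=\frac{D_2}{4}\Big(\min\{w+1,2\}+\min\{w+\tfrac23,2\}\Big)+\frac{D_3}{4}\Big(\frac23-\frac w2\Big)_+,\qquad H=\int_0^\infty\beta(w)_+\,dw.\tag{8}$$

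When $D_3\le22|D_2|$, this gives $H=(5D_2+2D_3)^2/\big(36(D_3-4D_2)\big)$.

**Proposition 4.** *In this network assume A1–A3, with uniformly bounded noise of conditional variance exactly $\sigma^2$. Let $c_k=(k+2)^{-\gamma}$ and $a_k=\Gamma c_k^3/\log(k+2)$, where $1/4\le\gamma<1/3$ and $0<\Gamma<\infty$. Put*

$$\Gamma_c=\frac{4H}{3\sigma^2(1-2\gamma)}.$$

*If $\Gamma<\Gamma_c$, then (7) holds. If $\Gamma>\Gamma_c$, then $\mathbf P(x(k)\to x^0)=0$ from every initial routing.*

**Proof.** See Appendix IV. □

### 3.3. Constant step size

**Proposition 5.** *Assume A1–A3, uniformly bounded noise, and that $x(0)=x^0$ is sticky. There are $K,H',\varepsilon_0>0$ such that, for constant gains with $c\le\varepsilon_0$ and $a\le\varepsilon_0c^3$, and for every $n$,*

$$\mathbf P\Big(\max_{k\le n}\|x(k)-x^0\|_\infty>Kc\Big)\le S(n+1)\exp(-H'c^3/a).$$

**Proof.** See Appendix III. □

For a fixed small $c$, leaving the neighborhood of the default routing therefore takes a time exponential in $1/a$. A statement about the fraction of time spent near the optimum, such as Proposition 2 of [1], can hold in general only over horizons at least this long.

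## 4. Implementation issues

An existing implementation can be made optimal by changing only its exponents. By Proposition 2, the choices $(\alpha,\gamma)=(1,1/3)$ and $(0.9,0.3)$ both work when A6 holds. This is an asymptotic guarantee, and we do not claim a rate.

The other remedy is the classical one of leaving room for the probes [4–6]. For example, if probes may go below a positive rate floor that the iterates must respect, then clipping stops once $2c_k$ is smaller than the floor. The bias studied here is then absent. Our negative results concern probes that are projected onto the same set as the iterates.

## 5. Examples

Take one pair and parallel links of equal capacity that carry cross traffic. Let the link cost be the squared utilization, which is one of the two terms of the cost simulated in [1]. Then $D_q$ is proportional to the utilization of link $q$ minus that of link 1. Both rows of the table satisfy (6).

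| Paths | Default link | Link 2 | Each other link | Left side of (6) for $q=2$, up to scale |
|---|---|---|---|---|
| 3 | 25% | idle | 90% | $-0.25+0.4\times0.65>0$ |
| 10 | 70% | idle | 90% | $-0.7+3.62\times0.2>0$ |

Suppose that the noise is bounded and the exponents are $(0.602,0.101)$, so that $\Gamma=0$. If the traffic is on the default link at a late iteration, then with probability close to one the rate sent over the idle link tends to zero. The reason is that probes which try the idle link often try a busy link as well.

## 6. Conclusion

Under the stated assumptions, SPSA routing with projected probes is optimal on every network exactly when $\limsup_k a_k\log k/c_k^3=\infty$. For other gains it still balances the paths it uses, but it may never adopt a better one. The critical constant for more than three paths remains open, as do the case $\Gamma=\Gamma_c$ and gains that differ between pairs.

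## Appendix I. Preliminaries and proof of Proposition 1

Norms are maximum norms. The letter $K$ denotes constants that may change from line to line, and $o(1)$ terms are uniform in the state. We drop the index $s$ when one pair is considered. Put

$$t_k=\sum_{u<k}a_u,\qquad h(k)=\mathbf E[\hat g(k)\mid\mathcal F_k],\qquad M(k)=\sum_{u<k}a_u\big(\hat g(u)-h(u)\big).$$

By A1 and A3, $\|h(k)\|\le K$ and $\mathbf E[\|\hat g(k)\|^2\mid\mathcal F_k]\le K/c_k^2$. By A4, the martingale $M$ converges almost surely.

For $x\in\Theta_s$, the projection of $x+v$ has coordinates $(x_p+v_p-\tau)_+$, where $\tau$ makes their sum equal to $r$ and $|\tau|\le\|v\|$. Thus

$$x_p(k+1)=\big(x_p(k)-a_k\hat g_p(k)-\tau_k\big)_+.\tag{9}$$

If $x_q(k+1)>0$, it follows that

$$(x_p-x_q)(k+1)-(x_p-x_q)(k)\ge a_k\big(\hat g_q(k)-\hat g_p(k)\big),\tag{10}$$

with equality if also $x_p(k+1)>0$.

A draw is rejected exactly when $\Delta_p=\max_q\Delta_q$ for every used path $p$. Let $\pi=\pi_s(k)$ be the fraction of sign vectors that are accepted. Then $\pi\ge1/4$, so $1\le\nu/\pi\le8$. Write $\mathbf E_0$ for the average over all sign vectors, and put $d_s=(x_s^+-x_s)/c_k$.

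**Lemma 1.** *If $p\ne q$ are used paths of pair $s$ at iteration $k$, then $\mathbf E[(\Delta_p-\Delta_q)^2\mid\mathcal F_k]=2/\pi$ and*

$$h_p-h_q=\frac\nu\pi\,\mathbf E_0\big[(\Delta_p-\Delta_q)\langle g_s,d_s\rangle\big]+o(1).$$

*If $x_p,x_q\ge2c_k$, then $h_p-h_q=(\nu/\pi)(g_p-g_q)+o(1)$.*

**Proof.** Rejected draws have $\Delta_p=\Delta_q$. Hence, for any function $F$,

$$\mathbf E[(\Delta_p-\Delta_q)F(\Delta_s)\mid\mathcal F_k]=\mathbf E_0[(\Delta_p-\Delta_q)F]/\pi.$$

This gives the second moment. Now expand $\Lambda_s$ to first order in (3). The terms from other pairs have mean zero, by independence and the case $F=1$. This gives the displayed formula.

If $x_p,x_q\ge2c_k$, neither coordinate is clipped in (2). Exchanging $\Delta_p$ and $\Delta_q$ then exchanges $d_p$ and $d_q$ and fixes the other coordinates. The average therefore equals $\frac12\mathbf E_0[(\Delta_p-\Delta_q)^2](g_p-g_q)=g_p-g_q$. □

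**Lemma 2.** *For one pair and $m\le m'$, let $Y=\max_{m\le k\le m'}\|\sum_{u=m}^{k-1}a_u\hat g(u)\|$. Then $\|x(m')-x(m)\|\le2N^2Y$.*

**Proof.** Let $k^*\in[m,m']$ maximize $\sum_{u=m}^{k-1}\tau_u$, with maximum $V\ge0$. Use (9). If $x_p$ is positive on $(m,k^*]$, then $x_p(k^*)-x_p(m)\le Y-V$. Otherwise, counting from its last zero, $x_p(k^*)\le2Y$.

Every increment from $m$ to $k^*$ is thus at most $2Y$. As the increments sum to zero, each is at least $-2(N-1)Y$. For a path with $x_p(m)\ge r/N$, the two cases give $V\le(2N-1)Y$ or $r\le2N^2Y$. In the second case the claim is immediate. In the first, every increment from $m$ to $m'$ is at least $-Y-V\ge-2NY$, and the claim follows because they sum to zero. □

**Proof of Proposition 1.** Fix a sample path on which $M$ converges. Interpolate the iterates linearly, placing $x(k)$ at time $t_k$. By Lemma 2, every sequence of time shifts tending to infinity has a subsequence that converges locally uniformly to a Lipschitz path $X(t)$, $t\ge0$.

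Let $t>0$ be a point of differentiability, and let $I_s$ be the set of paths of pair $s$ used by $X(t)$. Unused paths have derivative zero. For $p,q\in I_s$, Lemma 1 and the equality in (10) give

$$(g_p-g_q)(\dot X_p-\dot X_q)\le-(g_p-g_q)^2.$$

The derivatives sum to zero over $I_s$, so

$$\frac{d}{dt}C(X)=\sum_s\frac1{|I_s|}\sum_{\substack{p,q\in I_s\\p<q}}(g_p-g_q)(\dot X_p-\dot X_q)\le-\sum_s\frac1{N_s}\sum_{\substack{p,q\in I_s\\p<q}}(g_p-g_q)^2.$$

Being unbalanced is an open condition. Therefore

$$X(0)\notin\mathcal E\quad\Longrightarrow\quad C(X(t))<C(X(0))\ \text{ for all }t>0.\tag{11}$$

Suppose that $C(x(k))$ does not converge. Since $C(\mathcal E)$ is finite, the interpolated cost makes infinitely many upcrossings of some interval $[u,v]$ with $u<v$ and $u\notin C(\mathcal E)$. Start each upcrossing at its last visit to $u$, and take a limit path from these starting times. By Lemma 2, the durations of late upcrossings are bounded away from zero. Hence $C(X(t))\ge u=C(X(0))$ for small $t$, contradicting (11).

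The cost thus converges and is constant along every limit path. By (11), all limit points are balanced. □

## Appendix II. Proof of Proposition 2

Put $\theta_k=a_k/c_k^2$ and $\ell_k=c_k+\theta_k$. By A5, the gains vary by bounded factors over any window $|t_k-t_m|\le T$ with $T$ fixed. Since $\sum a_k\theta_k<\infty$, it follows that $\theta_k\to0$.

For $R_0,\eta>0$ we have

$$\mathbf P\big(\|M(k)-M(m)\|>R_0+\eta|t_k-t_m|\text{ for some }k\text{ in the window}\big)\le\frac{K\theta_m}{\eta R_0}.\tag{12}$$

To see this, apply Doob's inequality on $|t_k-t_m|\le2^iR_0/\eta$ with threshold $2^{i-1}R_0$, and sum over $i\ge0$. For $k\ge m$, the bound also holds conditionally on $\mathcal F_m$.

The next lemma is deterministic. It shows that a cheapest path gains traffic whatever bounded bias acts on the nearly empty paths.

**Lemma 3.** *Fix one pair, paths $i\ne j$, indices $m\le m'$ and numbers $b,\eta,\mu\ge0$. Suppose that $x_i>0$ on $[m,m']$. For $m\le k<m'$, let $\tilde h(k)$ be vectors with $a_k\|\tilde h(k)\|\le b$ and*

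$$\tilde h_i(k)-\tilde h_j(k)\ge\mu,\qquad \tilde h_q(k)-\tilde h_j(k)\ge-\eta\ \text{ whenever }x_q(k)>b.$$

*Put $t=t_{m'}-t_m$ and $R=\max_{m\le k\le m'}\|\sum_{u=m}^{k-1}a_u(\hat g(u)-\tilde h(u))\|$. Then*

$$Nx_j(m')\ge x_j(m)+(\mu-N\eta)t-N(3b+8R).$$

**Proof.** We claim that, for $q\ne i,j$,

$$x_q(m')-x_q(m)\le x_j(m')+\eta t+3b+8R.$$

This is clear if $x_q(m')\le b$. Otherwise let $u\ge m$ be the smallest index with $x_q>b$ throughout $[u,m']$. One step changes a rate by at most $2a_k\|\hat g(k)\|\le2b+4R$, so $x_q(u)\le x_q(m)+3b+4R$. Summing (10) from $u$ gives $x_q(m')-x_q(u)\le x_j(m')+\eta t+4R$, which proves the claim.

For path $i$, (10) gives

$$x_i(m')-x_i(m)\le x_j(m')-x_j(m)-\mu t+2R.$$

Add these bounds and use the fact that the $N$ increments sum to zero. □

Fix $\bar x\notin X^*$. Some pair has a used path $i$ and a path $j$ of least marginal cost with $g_i(\bar x)-g_j(\bar x)=3\mu>0$. Let $B(\rho)$ be the closed ball of radius $\rho$ about $\bar x$ in $\Theta$. Choose $\rho>0$ so that, on $B(2\rho)$,

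$$x_i\ge\rho,\qquad g_i-g_j\ge2\mu,\qquad g_q-g_j\ge-\mu/(20N)\ \text{ for all }q.$$

By Lemma 2 and Doob's inequality, we can fix $T>0$ so that the iterate moves at most $\rho/2$ during $[t_m,t_m+T]$, with conditional probability $1-o(1)$ given $\mathcal F_m$.

**Lemma 4.** *Under A1–A5 there is a constant $A$ such that, almost surely, only finitely many $m$ satisfy both $x(m)\in B(\rho)$ and $x_j(m)\ge A\ell_m$.*

**Proof.** Let $m$ be a large index with both properties. Choose $A\ge20N$ large. By (12), with conditional probability at least $1/2$, throughout $[t_m,t_m+T]$ the iterate stays in $B(2\rho)$ and

$$8N\|M(k)-M(m)\|\le A\ell_m/2+\mu(t_k-t_m)/4.$$

As long as $x_j>2c_m$, Lemma 1 lets us apply Lemma 3 with $\tilde h=h$, $b=2c_m$ and $\eta=\mu/(2N)$. It gives

$$x_j(k)\ge4c_m+\mu(t_k-t_m)/(4N).$$

By induction this holds throughout the window. The iterate therefore visits the compact set $\mathcal K=\{x\in B(2\rho):x_j\ge\mu T/(8N)\}$, which contains no balanced routing.

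Apply this at the first such index $m\ge n$. The probability that one exists is at most twice the probability of visiting $\mathcal K$ after iteration $n$. The latter tends to zero by Proposition 1. □

**Proof of Proposition 2.** We show that the noise would lift $x_j$ to the level excluded by Lemma 4. Write $a,c,\theta,\ell$ for the values at a large index $n$. The window $[t_n,t_n+T]$ contains at least $T/(2\ell)-1$ consecutive blocks of duration between $\ell$ and $2\ell$. Call a block $[m,m']$ *successful* if the iterate is outside $B(\rho)$ at some point of it, or if $x_j(m')\ge A\ell_{m'}$.

*One block.* Let $v$ be the sign vector whose only positive entry is at $j$. For a constant $\lambda>0$, put

$$\zeta_k=-\mathbf 1\{\Delta_s(k)=v\}\big(\operatorname{sgn}\xi_s(k)-\mathbf E[\operatorname{sgn}\xi_s(k)\mid\mathcal F_k,\Delta(k)]\big),\qquad Z=\prod_{k=m}^{m'-1}(1+\lambda c_k\zeta_k).$$

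For large $n$, the factors lie in $[1/2,2]$ and have conditional mean one. Let $\mathbf Q$ have density $Z$. Under $\mathbf Q$, the conditional mean of $\hat g_s(k)$ is

$$\tilde h(k)=h(k)-\lambda\nu\,\mathbf E\big[\mathbf 1\{\Delta_s(k)=v\}\,|\xi_s(k)|\ \big|\ \mathcal F_k\big]\,v.$$

The draw $v$ is accepted whenever $x_i>0$. In that case A6 gives $\tilde h_q-\tilde h_j\ge2^{1-N}\lambda\sigma_0-K$ for all $q\ne j$.

Conditional second moments at most double under $\mathbf Q$. The quantity $R$ of Lemma 3 thus satisfies $\mathbf E_{\mathbf Q}[R^2\mid\mathcal F_m]\le K\theta\ell\le K\ell^2$, with $K$ independent of $\lambda$. Apply Lemma 3 with $b=\ell$ and $\eta=0$, and recall that $\ell_{m'}\le K\ell$. For a sufficiently large fixed $\lambda$ and all large $n$, the block is successful with conditional $\mathbf Q$-probability at least $1/2$.

The block has at most $K\ell/a$ steps, so

$$\mathbf E[Z^2\mid\mathcal F_m]\le\exp\Big(4\lambda^2\sum_k c_k^2\Big)\le\exp(K_1\ell/\theta)$$

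for a constant $K_1$. Since $\ell/\theta=1+c^3/a$, the Cauchy–Schwarz inequality gives

$$\mathbf P(\text{success}\mid\mathcal F_m)\ge p_n:=\tfrac14\exp\big(-K_1(1+c^3/a)\big).$$

*Many blocks.* Since $\Gamma=\infty$, there is a sequence of indices $n$ along which $c^3/a=o(\log n)$. Along it, $p_n/\ell\to\infty$. Indeed, where $c^3\le a$, $p_n$ is bounded below and $\ell\to0$. Where $c^3>a$, we have $p_n=n^{-o(1)}$ and $\ell\le2c=O(n^{-\gamma})$. Some block is therefore successful with probability tending to one.

If $x(n)\in B(\rho/2)$, the iterate stays in $B(\rho)$ throughout the window with conditional probability $1-o(1)$. A success then produces an index of the kind described in Lemma 4. Hence $\mathbf P(x(n)\in B(\rho/2))\to0$ along our sequence.

The sequence does not depend on $\bar x$, and each set $\{C\ge\min C+\varepsilon\}$ is covered by finitely many such balls. Thus $C(x(n))\to\min C$ in probability along the sequence. By Proposition 1, $C(x(k))\to\min C$ almost surely. Compactness of $\Theta$ completes the proof. □

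## Appendix III. Proofs of Propositions 3 and 5

Near $x^0$, for each pair and each $q\ge2$, use the coordinates

$$z_q=\frac{x_q}{c_k},\qquad w_q=\frac{x_q-x_1+r}{2c_k}=\frac12\Big(z_q+\sum_{p\ge2}z_p\Big),\qquad W=\max_q w_q.$$

If $x_1\ge2c_k$, the probe puts rate $c_ky_q$ on path $q$, where

$$y_q=(z_q+\Delta_q-\tau)_+,\qquad \Delta_1-\tau+\sum_{q\ge2}(y_q-z_q)=0.\tag{13}$$

Define the continuous functions

$$b_q(z)=\mathbf E_0\Big[(\Delta_q-\Delta_1)\sum_{p\ge2}D_py_p\Big].$$

Suppose that $x_q>0$ and that the coordinates $z$ of all pairs remain bounded. Then Lemma 1 gives $h_q-h_1=(\nu/\pi)b_q(z)+o(1)$.

**Lemma 5.** *Assume A1–A5 and uniformly bounded noise. Let $\beta$ be continuous and positive on $[0,w^*)$. Suppose that, for every pair, $b_q(z)\ge\beta(W)$ whenever $w_q=W<w^*$. Put $\bar\nu=\max_s\nu_s$. Then (7) holds provided that*

$$\bar\nu\sigma^2\Gamma(1-2\gamma)<2\int_0^{w^*}\beta(w)\,dw.$$

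**Proof.** *A test function.* Choose $\Gamma'>\Gamma$ that still satisfies the inequality. Then choose $0<v_0<v_1<v_2<w^*$ and a smooth nondecreasing function $U$ such that

$$U=0\text{ on }(-\infty,v_0],\qquad 0<U'<\frac{2\beta}{\bar\nu\sigma^2\Gamma'}\text{ on }(v_0,v_2],\qquad U(v_2)-U(v_1)>1-2\gamma.$$

Let $\widetilde W(w)$ be the convolution of $\max_q w_q$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]^{N-1}$. Then $|\widetilde W-W|\le\varepsilon$, and $\nabla\widetilde W$ is a probability vector supported on the indices with $w_q\ge W-2\varepsilon$. Put $f=U(\widetilde W)$.

If $\partial f/\partial w_q\ne0$, then $W\ge v_0-\varepsilon$ and

$$z_q\ge\max_p z_p-4\varepsilon\ge2W/N-4\varepsilon.$$

For small $\varepsilon$, such a coordinate $z_q$ is bounded away from zero. When $\widetilde W\le v_2$, uniform continuity also gives $b_q(z)\ge\beta(\widetilde W)-\varepsilon'$ for these indices, where $\varepsilon'\to0$ as $\varepsilon\to0$.

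*One step.* Start at $x(n)=x^0$, and stop when some pair first has $\widetilde W\ge v_2$. Before that time, each step changes $w$ by $O(\theta_k)$. For large $k$, neither path 1 nor any path with $\partial f/\partial w_q\ne0$ is clipped in (9). For those $q$, A5 gives

$$w_q(k+1)-w_q(k)=-\frac{a_k}{2c_k}(\hat g_q-\hat g_1)+O(a_k).$$

Let $\delta f$ be the increment of $f$. Since $\Gamma<\infty$, we have $\theta_k^2=o(a_k/c_k)$. Taylor's formula, Lemma 1 and Jensen's inequality give

$$\mathbf E[\delta f\mid\mathcal F_k]\le\frac{a_k}{c_k}\Big(-\frac{\nu}{2\pi}U'(\beta-\varepsilon')+o(1)\Big),\qquad \mathbf E[(\delta f)^2\mid\mathcal F_k]\le\theta_k^2\Big(\frac{\nu^2\sigma^2}{2\pi}U'^2+o(1)\Big),$$

with $U'$ and $\beta$ evaluated at $\widetilde W$. Terms containing $U'$ are read as zero when $\widetilde W\le v_0$.

Take $\lambda=\log k$. For large $k$ we have $\lambda a_k/c_k^3\le\Gamma'$, and $\lambda\,\delta f=O(c_k)$. Hence

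$$\mathbf E[e^{\lambda\delta f}\mid\mathcal F_k]-1\le\frac{\lambda a_k}{c_k}\Big[\frac{\nu}{2\pi}U'\Big(\frac{\bar\nu\sigma^2\Gamma'}2U'-\beta+\varepsilon'\Big)+o(1)\Big].\tag{14}$$

Fix $\varepsilon$ small. For large $k$, the right side is negative when $v_1\le\widetilde W<v_2$, and it is at most $Kc_k^2$ when $\widetilde W<v_1$.

*Summation.* Put $\Psi(k)=\sum_s\min\{1,k^{f_s(k)-U(v_2)}\}$. For a fixed value of $f_s$, each summand is nonincreasing in $k$. By (14), before stopping,

$$\mathbf E[\Psi(k+1)\mid\mathcal F_k]\le\Psi(k)+Kk^{-2\gamma-(U(v_2)-U(v_1))}.$$

The last term is summable. Also $\Psi(n)=Sn^{-U(v_2)}$, while $\Psi\ge1$ at the stopping time. By optional stopping, the conditional probability of ever stopping tends to zero as $n\to\infty$. If the process never stops, then $\|x(k)-x^0\|=O(c_k)$. □

**Proof of Proposition 3.** Solve (13) at $z=0$. If $\Delta_1=1$, then $y=0$. If $\Delta_1=-1$ and exactly $m$ other signs are positive, then $y_p=2/(m+1)$ on those paths and $y_p=0$ elsewhere. With $J$ binomial with parameters $N-2$ and $1/2$, we obtain

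$$b_q(0)=\mathbf E\,\frac{D_q+J\bar D_q}{J+2}=u_ND_q+(1-2u_N)\bar D_q,$$

where

$$u_N=\mathbf E\frac1{J+2}=\int_0^1t\Big(\frac{1+t}2\Big)^{N-2}dt=\frac{2N-4+2^{2-N}}{N(N-1)}.$$

Thus (6) says exactly that all $b_q(0)$ are positive. By continuity, the hypothesis on $b_q$ in Lemma 5 holds with a positive constant $\beta$ and some $w^*>0$. Since $\bar\nu\le2$, we may take $H=\beta w^*$. □

**Proof of Proposition 5.** Use the same $\beta$ and $w^*$. Construct $f$ as in Lemma 5 with $\Gamma'=1$, requiring only that $H':=U(v_2)-U(v_1)>0$. Take $\lambda=c^3/a$. Inequality (14) still holds, and its $o(1)$ term is small when $c$ and $a/c^3$ are small.

The sum $\sum_s\exp(\lambda(f_s-U(v_2)))$ starts at no more than $Se^{-\lambda H'}$. Before stopping, it gains at most this amount per step in conditional expectation. Optional stopping gives the bound. □

## Appendix IV. Proof of Proposition 4

The gains satisfy A4 and A5. The noise satisfies A6, because it is bounded and has variance $\sigma^2$. Here $\nu=3/2$.

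### The barrier

Put $\hat z_p=\min\{z_p/2,1/3\}$. Solving (13) for the four draws with $\Delta_1\ne\Delta_2$ gives the following.

| $\Delta$ | $y_2$ | $y_3$ |
|---|---|---|
| $(-1,1,1)$ | $z_2+2/3$ | $z_3+2/3$ |
| $(1,-1,1)$ | $(z_2-4/3)_+$ | $z_3+\min\{z_2/2,2/3\}$ |
| $(-1,1,-1)$ | $z_2+1+\hat z_3$ | $(z_3-2/3)_+$ |
| $(1,-1,-1)$ | $(z_2-1+\hat z_3)_+$ | $(z_3-1+\hat z_2)_+$ |

Hence $b_2=D_2\varphi+D_3\chi$, where

$$4\varphi=\min\{z_2+\tfrac23,2\}+\min\{z_2+1+\hat z_3,2\},$$

$$4\chi=(\tfrac23-\tfrac{z_2}2)_++(z_3-\tfrac23)_+-(z_3-1+\hat z_2)_+.$$

Similarly $b_3=D_3\tilde\varphi+D_2\tilde\chi$, where the tilde means that $z_2$ and $z_3$ are exchanged. Everywhere $\varphi\ge5/12$ and $0\le\chi\le1/4$. Since $|D_2|<D_3$, it follows that

$$2b_3-b_2\ge\tfrac7{12}D_3-\tfrac1{12}|D_2|\ge D_3/2.\tag{15}$$

If $z_2\ge z_3$, the last two terms of $4\chi$ cancel, and the last term of $4\varphi$ equals $\min\{w_2+1,2\}$. As $z_2\le w_2$, we get $b_2(z)\ge\beta(w_2)$ for the function (8), with equality when $z_3=0$. If $z_3\ge z_2$, then

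$$b_3\ge D_2\tilde\varphi+D_3\tilde\chi\ge\beta(w_3).$$

Lemma 5, with $w^*$ the zero of $\beta$, now proves the assertion for $\Gamma<\Gamma_c$.

### Escape when $\Gamma>\Gamma_c$

Take $A$ from Lemma 4 with $\bar x=x^0$ and $j=2$. Let $G$ be the event that $x(k)$ stays in a sufficiently small fixed ball about $x^0$ for all $k\ge n_0$. It suffices to show that $\mathbf P(G)=0$ for every $n_0$.

There is only one pair, and rejected draws have $d=0$. Therefore $h_q-h_1$ differs from $(\nu/\pi)b_q(z)$ by $o(1)+O(\|g(x)-g(x^0)\|)$, even when $x_q=0$.

*Step 1: path 3 is usually almost empty.* Let $\bar g$ be the mean of the three coordinates of $\hat g$. Summing (9) shows that $\tau_k\ge-a_k\bar g$, so

$$x_3(k+1)\le\big(x_3(k)-a_k(\hat g_3-\bar g)\big)_+.\tag{16}$$

By (15), the conditional mean of $\hat g_3-\bar g$ is at least $D_3/6$ in the ball, for large $k$. Unroll (16) over a window that ends at $m$ and has duration just above $12r/D_3$. Apply (12) with $R_0=\varepsilon c_m/4$ and $\eta=D_3/24$. For every $\varepsilon>0$ this gives

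$$\mathbf P\big(G\cap\{z_3(m)>\varepsilon/2\}\big)=O(\theta_m/c_m)\to0.\tag{17}$$

*Step 2: one attempt.* Put $A_1=2A+1$. For a small $\delta>0$, let $\psi=\beta_++\delta$; we may assume $\psi\le D_3/2$. Choose $\varepsilon<1$ so that $b_2(z)\le\beta(w_2)+\delta/2$ whenever $z_3\le\varepsilon$ and $w_2\le A_1$.

Consider a block of $\lceil T_1c_m/a_m\rceil$ steps, with $T_1$ a large constant, that starts at $m$ with $z_3(m)\le\varepsilon/2$. The gains vary by factors $1+o(1)$ in the block. Stop when $w_2\ge A_1$, when $z_3>\varepsilon$, or when the block ends. Call the attempt successful if $w_2\ge A_1$ and $z_3\le\varepsilon$ at the stopping time. For large $m$, success implies $x_2(k)\ge2Ac_k\ge A\ell_k$ at that time. In the rest of this step, everything is conditional on $\mathcal F_m$.

Until stopping, tilt each step by the factor

$$1+c_k\,\psi(w_2(k))\,(\Delta_1-\Delta_2)\,\xi(k)/\sigma^2,$$

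and call the resulting law $\mathbf Q$. This adds $\nu\psi\,\mathbf E[(\Delta_1-\Delta_2)\Delta\mid\mathcal F_k]$ to $h(k)$. The relative entropy of one step is at most

$$(1+o(1))\,\frac{c_k^2\psi^2}{\pi\sigma^2}.\tag{18}$$

We first check that path 3 stays almost empty. We have $\mathbf E_0[(\Delta_1-\Delta_2)(\Delta_3-\bar\Delta)]=0$, where $\bar\Delta$ is the mean sign. The only draws with $\Delta_1\ne\Delta_2$ that can be rejected are $(1,-1,\pm1)$, and they contribute $\pm1/6$ to this average. By (15), the $\mathbf Q$-mean of $\hat g_3-\bar g$ is therefore at least

$$\frac\nu\pi\cdot\frac{D_3-\psi}6-o(1)\ge0.$$

The martingale part of (16) has variance $O(\theta_mc_m)=o(c_m^2)$ over the block. By Doob's inequality, stopping with $z_3>\varepsilon$ has $\mathbf Q$-probability $o(1)$.

Next we claim that

$$\mathbf E_{\mathbf Q}[w_2(k+1)-w_2(k)\mid\mathcal F_k]\ge\frac{a_k\nu\psi}{2c_k\pi}.\tag{19}$$

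The decrease of $c_k$ can only raise $w_2$. If $x_2>0$, then (19) follows from (10), because the $\mathbf Q$-mean of $\hat g_1-\hat g_2$ is $(\nu/\pi)(2\psi-b_2)+o(1)$. If $x_2=0$, the increment of $x_2-x_1$ contains the further term

$$(a_k\hat g_2+\tau_k)_+\ge a_k(\hat g_2-\bar g)_+.$$

By A6, the draw $(-1,1,-1)$ alone makes its mean at least a constant times $a_k/c_k$. The other term has mean $O(a_k)$, so (19) holds in this case too.

Let $\Phi(w)=\int_0^w\psi$. Since $\psi$ is Lipschitz, $\psi\ge\delta$ and $\theta_k^2=o(a_k/c_k)$, (19) shows that the conditional $\mathbf Q$-drift of $\Phi(w_2)$ is at least

$$(1-o(1))\,\frac{a_k\nu\psi^2}{2c_k\pi}.\tag{20}$$

The total increase of $\Phi$ up to stopping is at most $H+\delta A_1+o(1)$. This has two consequences. First, the expected duration of the attempt is at most $Kc_m$, with $K$ independent of $T_1$. Hence $\mathbf Q(\text{success})\ge1-K/T_1-o(1)$. Second, comparing (18) with (20), the total relative entropy satisfies

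$$\mathrm{KL}(\mathbf Q\,\|\,\mathbf P)\le(1+o(1))\,\frac{2(H+\delta A_1)}{\nu\sigma^2\Gamma}\log m.$$

For any event $E$, the data processing inequality gives

$$\mathbf Q(E)\log\frac1{\mathbf P(E)}\le\mathrm{KL}(\mathbf Q\,\|\,\mathbf P)+\log2.$$

The assumption $\Gamma>\Gamma_c$ means that $2H/(\nu\sigma^2\Gamma)<1-2\gamma$. Take $\delta$ small and then $T_1$ large. We obtain $\kappa<1-2\gamma$ such that $\mathbf P(\text{success}\mid\mathcal F_m)\ge m^{-\kappa}$ for all large $m$ with $z_3(m)\le\varepsilon/2$.

*Step 3: repeated attempts.* Divide the iterations into consecutive blocks of the above length, starting at $m_1<m_2<\cdots$. The block at $m$ has $O(m^{2\gamma}\log m)$ steps, so $\sum_i m_i^{-\kappa}=\infty$.

By (17), on $G$ the blocks with $z_3(m_i)>\varepsilon/2$ contribute a vanishing fraction of the partial sums in expectation. The sum over the remaining blocks therefore diverges almost surely on $G$. By the conditional Borel–Cantelli lemma, infinitely many attempts succeed almost surely on $G$. Lemma 4 now forces $\mathbf P(G)=0$. □
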